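# Mixing Rates under Conditioning in Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised temporal covariance measure of Shi and Shah tests Granger non-causality in series that need not be Markov or stationary. Its theory requires dependence to die out, conditionally on the adjustment history, beyond a window of order $\log K$, where $K$ is the length of the series. We ask what window follows from an ordinary mixing rate when that history is recorded with independent noise. We show that geometric $\beta$-mixing implies stretched exponential conditional mixing, and no more. A window of order $(\log K)^{\theta+11}$ always suffices, and one of order $(\log K)^{\theta+1-o(1)}$ can be necessary, where $\theta$ is the mixing time multiplied by a measure of the accuracy of the recording. For a polynomial mixing rate $n^{-a}$, the worst conditional rate is $(\log n)^{-a(a+1)+o(1)}$. The upper bounds require each recording to carry a bounded amount of information. Without this, geometric mixing can become polynomial.

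*Keywords:* Absolute Regularity; Conditional Independence; Filter Stability; Granger Causality; Mutual Information; Weak Dependence.

## 1 Introduction

Time series are often analysed after adjusting for other series that are measured with error. A study of exercise and blood glucose adjusts for sensor readings, and a study of interest rates adjusts for estimates of output. Inference then depends on how quickly dependence decays once those measurements have been conditioned on.

This issue arises in a precise form in Shi and Shah (2026). Given a series $(X_t,Y_t,Z_t)$ of length $K$, they test whether $Y_{t+1}$ is independent of the source history $\bar X_t$ given the history $H_t^{Y,Z}$ of $Y$ and $Z$. Their generalised temporal covariance measure (GTCM) is built from estimates of the residuals

$$\varepsilon_t=Y_{t+1}-\mathbb E[Y_{t+1}\mid H_t^{Y,Z}],\qquad \xi_t=\phi(\bar X_t)-\mathbb E[\phi(\bar X_t)\mid H_t^{Y,Z}],$$

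where $\phi$ is a dictionary of features. Write $A_t^{Y,Z}$ for the values of $Y$ and $Z$ after time $t$, and similarly for other superscripts. Parts (ii) and (iii) of their Assumption 3.2 require

$$\sum_{t=1}^K\mathbb E\Big[\mathbb E[\varepsilon_t\mid H_t^{X,Y,Z},A_{t+r_K}^{X,Y,Z}]^2\Big]=o(K^{-1}),\tag{1.1}$$

$$\sum_{t=1}^K\mathbb E\Big[\max_{s\le K:\,|s-t|\ge l_K+r_K}\big\|\mathbb E[\xi_t\mid H_t^{Y,Z},\phi(\bar X_s),A_{t+r_K}^{Y,Z}]\big\|_2^2\Big]=o(K^{-1}),\tag{1.2}$$

with $l_K+r_K=O(\log K)$. They verify these conditions for Gaussian autoregressions and moving averages.

Condition (1.1) follows from geometric mixing, because the conditioning leaves a gap. Condition (1.2) is different: when $s<t$, it conditions on the adjustment variables at every time between $s$ and $t$. This leads to our question. *How long a window does a given unconditional mixing rate guarantee?*

In this work, we answer it when the adjustment history is a noisy recording of a $\beta$-mixing signal. Let $\omega$ be the probability mass that the law of a recording has in common across all values of the signal. For a geometric rate $e^{-\lambda n}$, put $\theta=\lambda^{-1}\log(1/\omega)$. The worst conditional rates are as follows.

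| Mixing rate | Recording | Worst conditional rate at lag $n$ |
|---|---|---|
| $e^{-\lambda n}$ | finite capacity | between $\exp(-n^{1/(\theta+1)+o(1)})$ and $C\exp(-cn^{1/(\theta+11)})$ |
| $n^{-a}$ | finite capacity | $(\log n)^{-a(a+1)+o(1)}$ |
| $e^{-\lambda n}$ | exact real values, randomly missing | $n^{-1/\theta+o(1)}$ |

The first row shows that (1.2) holds with polylogarithmic windows, but not in general with logarithmic ones. The power of the logarithm grows without bound as the recording becomes more accurate. The main contribution is the upper bound in the first two rows, which uses nothing about the signal except its mixing coefficients.

### 1.1 Related work

The GTCM extends the generalised covariance measure of Shah and Peters (2020). The related test of Wieck-Sosa et al. (2025) also places its dependence assumptions on regression residuals.

Conditional mixing has mainly been studied as stability of the nonlinear filter. It can fail for exactly observed finite Markov chains (Kaijser, 1975; Chigansky and van Handel, 2010). For ergodic Markov models with nondegenerate observations it holds, without a rate, by van Handel (2009) and Tong and van Handel (2012). Exponential rates are known under conditions on the transition kernel and the observations (Atar and Zeitouni, 1997; Chigansky and Liptser, 2004; Douc et al., 2009; McDonald and Yüksel, 2020). These arguments rest on the Markov property, and our lower bounds show that their conclusion can fail without it.

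The closest result is that of Tong and van Handel (2014), who prove that stationary absolutely regular sequences remain absolutely regular conditionally on nondegenerate observations. Their result is qualitative. Sharan et al. (2018) bound the time-averaged logarithmic loss from using only the last $n$ observations by the information between past and future divided by $n$. We know of no earlier conditional mixing rate, for noise such as additive Gaussian error, that assumes only a mixing rate for the signal.

Our proofs adapt several ideas from elsewhere. Controlling information by a small perturbation of the noise is in the spirit of Aizenman and Wehr (1990) and Montanari (2008). Lemma A.3 is an approximate form of the intersection property of conditional independence, and resembles the two-block estimates used for Gibbs measures (Cesi, 2001). The example in Appendix B.2 uses the secret sharing scheme of Ito et al. (1987).

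### 1.2 Notation

Random variables take values in standard Borel spaces, and logarithms are natural. We write $\mathcal L$ for a law, $\|P-Q\|=\sup_E|P(E)-Q(E)|$, and $\|F\|_1=\mathbb E|F|$. The coefficient $\beta(U,U')$ is the distance between $\mathcal L(U,U')$ and $\mathcal L(U)\otimes\mathcal L(U')$. Mutual information is denoted by $\mathsf I$ and binary entropy by $\mathsf h$. The chain rule, data processing and Pinsker's inequality are used as in Polyanskiy and Wu (2025).

## 2 Setting

### 2.1 Noisy adjustment histories

Let $(V_t)_{t\in\mathbb Z}$ be a signal, not necessarily Markov or stationary, with mixing coefficients

$$\beta(g)=\sup_t\beta(V_{\le t},V_{>t+g}),\qquad g\ge0.$$

Given the whole signal, the recordings $O_t$ are independent with laws $Q_t(V_t,\cdot)$. Let $\mathcal F_{\le t}$ and $\mathcal F_{>t}$ be generated by the pairs $(V_s,O_s)$ with $s\le t$ and $s>t$, respectively. The pair process has the same mixing coefficients as the signal. A series that starts at time 1 is extended to earlier times by constants.

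**Assumption 2.1 (Recording noise).** There are $\omega\in(0,1)$ and $\kappa<\infty$ such that the following hold for every $t$.

(i) **Overlap.** There is a probability measure $\nu_t$ with $Q_t(v,\cdot)\ge\omega\nu_t$ for all $v$.

(ii) **Finite capacity.** For every input law, the mutual information between the input and output of $Q_t$ is at most $\kappa$.

If $O_t=S_t+\sigma e_t$, where $S_t\in[-1,1]$ is a function of $V_t$ and $e_t$ is standard Gaussian, we may take $\omega=2\Phi(-1/\sigma)$ and $\kappa=1/(2\sigma^2)$. The assumption also holds for a finite-valued measurement that is missing independently with probability $\omega$.

The simplest application has $O_t=(Y_t,Z_t)$. Autoregressive adjustment variables are covered too. Suppose that

$$Y_{t+1}=f_t(H_t^{Y,Z})+\varepsilon_t,\qquad Z_{t+1}=a_t(H_t^{Y,Z})+S_{t+1}+\sigma e_{t+1},$$

with innovations independent of each other and of the signal. Then $H_t^{Y,Z}$ carries the same information as $O_{1:t}$, where $O_t=(\varepsilon_{t-1},S_t+\sigma e_t)$.

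**Remark 2.2.** Some noise is needed, as a classical example shows. Let $X_t$ be independent fair signs and $Z_t=X_tX_{t-1}$. The pair process has $\beta(1)=0$, yet $X_t=X_sZ_{s+1}\cdots Z_t$ for all $s<t$. Here $Z$ can also be viewed as pure noise that feeds back into $X$, so it matters that the noise does not drive the signal.

### 2.2 The conditional mixing coefficient

We measure what the remote past adds to the last $n$ recordings by

$$\gamma(n)=\sup\big\|\mathbb E[\Psi\mid U,O_{(t-n+1):t},\mathcal F_{\le t-n}]-\mathbb E[\Psi\mid U,O_{(t-n+1):t}]\big\|_1 .$$

The supremum is over $t$ and over $\mathcal F_{>t}$-measurable pairs $(\Psi,U)$ with $0\le\Psi\le1$. In the application, $\Psi$ is a rescaled source feature and $U$ consists of the recordings made at the same times.

## 3 Theory

We first bound $\gamma$ in terms of $\beta$ and show that the bounds have the right form. We then return to conditions (1.1) and (1.2).

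### 3.1 Upper bounds

**Theorem 3.1 (Conditional mixing rates).** *Suppose that Assumption 2.1 holds.*

*(i) If $\beta(g)\le C_0e^{-\lambda g}$ for some $\lambda>0$, then, with $\theta=\lambda^{-1}\log(1/\omega)$,*
$$\gamma(n)\le C\exp\big(-cn^{1/(\theta+11)}\big).$$

*(ii) If $\beta(g)\le C_0g^{-a}$ for some $a>0$, then, for $n\ge2$,*
$$\gamma(n)\le C(\log n)^{-a(a+1)}.$$

*The constants $C,c>0$ depend only on $C_0,\omega,\kappa$ and on $\lambda$ or $a$.*

Both parts follow from a finite-sample bound, Proposition A.4, whose mechanism is as follows. Among $n$ recordings, runs of pure noise of length $\ell\approx\log n/\log(1/\omega)$ occur naturally, so deleting one more such run loses almost no information. Two overlapping deletions can be merged at cost $\beta(\ell)$. About $1/\beta(\ell)$ of them can therefore be merged into one gap of length $\ell/\beta(\ell)$, across which ordinary mixing applies.

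Informally, then, the conditional rate is the mixing rate composed with itself:

$$\gamma(n)\approx\beta\big(\ell/\beta(\ell)\big),\qquad \ell\asymp\log n .$$

This explains the exponent $a(a+1)$. To reach errors this small, the proof works under a measure tilted by the dependence that still remains. All errors except the mixing terms are then proportional to that dependence, which gives a contraction.

### 3.2 Lower bounds

Fix a kernel $Q$ satisfying Assumption 2.1, with three inputs $-1,0,1$ whose output laws are distinct. Let

$$\rho=\max_{s\ne s'}\int\sqrt{dQ(s,\cdot)\,dQ(s',\cdot)}\in(0,1).$$

Consider signals $V_t=(X_t,S_t)\in\{-1,1\}\times\{-1,0,1\}$ with $Z_t\sim Q(S_t,\cdot)$. Let $Y$ be an independent Gaussian white noise, so that the Granger null holds, and put $O_t=(Y_t,Z_t)$.

**Theorem 3.2 (Sharpness).**

*(i) Let $\lambda>0$ and $p_*=\max\{2,\,1+\lambda^{-1}\log(1/\rho)\}$. There is such a signal with $\beta(g)\le e^{-\lambda g}$ for all $g$ and*
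$$\gamma(n)\ge\exp\big(-n^{1/p_*+o(1)}\big).$$
*For this series and $\phi(\bar X_t)=X_t$, condition (1.2) fails whenever $l_K+r_K=O\{(\log K)^p\}$ with $p<p_*$.*

*(ii) Let $a>0$. There is such a signal with $\beta(g)\le(1+g)^{-a}$ for all $g$ and, for large $n$,*
$$\gamma(n)\ge c(\log n)^{-a(a+1)}(\log\log n)^{-2a}.$$

Since $p_*\ge2$, logarithmic windows can fail under every such kernel. For a three-valued measurement missing with probability $\omega$, we have $\rho=\omega$ and $p_*\ge\theta+1$. The power in Theorem 3.1(i) is therefore correct up to an additive constant. For Gaussian noise, $\rho=e^{-1/(8\sigma^2)}$, and the powers in both theorems are of order $1/(\lambda\sigma^2)$ as $\sigma\to0$.

### 3.3 The role of finite capacity

Overlap alone does not give a stretched exponential rate.

**Proposition 3.3 (Randomly missing real values).** *Suppose that $O_t$ reports a real-valued function of $V_t$ exactly, except that it is missing independently with probability $\omega$. If $\beta(g)\le e^{-\lambda g}$, then $\gamma(n)\le n^{-1/\theta+o(1)}$. There is such a signal with $\gamma(n)\ge cn^{-1/\theta}$.*

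### 3.4 Windows for the GTCM

**Corollary 3.4.** *Suppose that Assumption 2.1 holds, together with the following conditions.*

*(i) The joint process $(V_t,O_t,X_t,Y_t,Z_t)$ has mixing coefficients at most $C_0e^{-\lambda g}$, and $H_t^{Y,Z}$ generates $\sigma(O_{1:t})$ for every $t$.*

*(ii) For a fixed $p$, $\phi(\bar X_t)$ is a function of $(V_s,O_s)_{t-p<s\le t}$. The fourth moments of $Y_t$ and $\|\phi(\bar X_t)\|_2$ are bounded.*

*Take $l_K=r_K=\lceil C(\log K)^{\theta+11}\rceil$ with $C$ sufficiently large. Then (1.2) holds, (1.1) holds under the Granger null, and*

$$\max_{t\le K}\mathbb E\big\|\mathbb E[\phi(\bar X_t)\mid H_t^{Y,Z}]-\mathbb E[\phi(\bar X_t)\mid O_{(t-l_K+1):t}]\big\|_2^2=o(K^{-3}).\tag{3.1}$$

By (3.1), the source regression needs only polylogarithmically many lags of the recordings. This is an approximate counterpart of the exact finite memory required in Assumption 3.2(i) of Shi and Shah (2026). Their accuracy and stability conditions involve the window length, and would have to be imposed with the longer windows.

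**Remark 3.5.** Theorem 3.2 shows that a sufficient condition for the GTCM can fail. It does not show that the test loses its level. Its examples are nonstationary, as the framework of the GTCM permits. We have not determined the worst case among stationary series, or the best additive constant in the power $\theta+11$.

## Appendix A: Proof of Theorem 3.1

### A.1 Deleting intervals of recordings

**Lemma A.1.** *(i) For any $\Psi,U,U'$,*
$$\mathbb E\|\mathcal L(\Psi\mid U,U')-\mathcal L(\Psi\mid U)\|\le2\beta((\Psi,U),U').$$
*(ii) If two laws of a pair are within distance $x$, their $\beta$ coefficients differ by at most $3x$.*

*Proof.* The left side of (i) is the distance between $\mathcal L(\Psi,U,U')$ and $\mathcal L(\Psi\mid U)\mathcal L(U,U')$. Each is within $\beta((\Psi,U),U')$ of $\mathcal L(\Psi,U)\otimes\mathcal L(U')$. For (ii), the joint law and each of the two marginals move by at most $x$. ∎

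In the next two lemmas, $\mathcal C$ is a finite interval of times and $W$ is a random variable.

**Lemma A.2 (Short intervals).** *Suppose that, given $(W,V_{\mathcal C})$, the recordings $O_{\mathcal C}$ are independent with laws $Q_t(V_t,\cdot)\ge\omega\nu_t$. Suppose also that $\mathsf I(W;V_{\mathcal C})\le D$. Let $J_1,\dots,J_k\subset\mathcal C$ be disjoint sets of size $v$, and let $\frac12(k\omega^v)^{-1/2}\le\eta<1$. Then*

$$\frac1k\sum_{i=1}^k\mathsf I(W;O_{J_i}\mid O_{\mathcal C\setminus J_i})\le\eta D+\mathsf h(\eta).$$

*Proof.* Write $Q_t=\omega\nu_t+(1-\omega)Q_t'$. For $E\subset\mathcal C$, let $O^E$ have coordinates drawn independently from $\nu_t$ for $t\in E$ and from $Q_t'(V_t,\cdot)$ otherwise. If $E$ contains each time independently with probability $\omega$, then $(W,O^E)$ has the law of $(W,O_{\mathcal C})$.

Let $E'=E\cup J_\iota$, with $\iota$ independent and uniform on $\{1,\dots,k\}$. The density of $\mathcal L(E')$ with respect to $\mathcal L(E)$ is $k^{-1}\omega^{-v}\sum_i\mathbf 1\{J_i\subset E\}$. Its variance is at most $(k\omega^v)^{-1}$, so the two laws are within distance $\eta$. Hence there are laws $\pi_0,\pi_1,\pi_2$ with

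$$\mathcal L(E)=(1-\eta)\pi_0+\eta\pi_1,\qquad\mathcal L(E')=(1-\eta)\pi_0+\eta\pi_2 .$$

Let $I_0$ be the information between $W$ and the recordings when the set is drawn from $\pi_0$. The mixture label is independent of $(W,V_{\mathcal C})$, and revealing it increases the information about $W$ by between $0$ and $\mathsf h(\eta)$. By data processing,

$$\mathsf I(W;O^E)\le(1-\eta)I_0+\eta D,\qquad\mathsf I(W;O^{E'})\ge(1-\eta)I_0-\mathsf h(\eta).$$

Revealing $\iota$ gives $\mathsf I(W;O^{E'})\le k^{-1}\sum_i\mathsf I(W;O_{\mathcal C\setminus J_i})$. Subtracting and applying the chain rule proves the lemma. ∎

For $J\subset\mathcal C$, define

$$d(J)=\mathbb E\|\mathcal L(W\mid O_{\mathcal C})-\mathcal L(W\mid O_{\mathcal C\setminus J})\|.$$

This is also the distance by which $\mathcal L(W,O_{\mathcal C})$ moves when $O_J$ is redrawn from $\mathcal L(O_J\mid O_{\mathcal C\setminus J})$. By the inequalities of Pinsker and Jensen,

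$$d(J)^2\le\tfrac12\mathsf I(W;O_J\mid O_{\mathcal C\setminus J}).\tag{A.1}$$

**Lemma A.3 (Merging intervals).** *Let $I=(a,c]$ and $J=(b,e]$ lie in $\mathcal C$, with $a\le b<c\le e$. With all indices restricted to $\mathcal C$,*

$$d(I\cup J)\le d(I)+d(J)+4\beta(O_{\le b},O_{>c}).$$

*Proof.* Let $\Pi=\mathcal L(W\mid O_{\mathcal C})$, and let $P_J$ denote conditional expectation given $O_{\mathcal C\setminus J}$. Then $d(J)=\mathbb E\|\Pi-P_J\Pi\|$, and

$$\Pi-P_{I\cup J}\Pi=(\Pi-P_I\Pi)+P_I(\Pi-P_J\Pi)+(P_I-P_{I\cup J})P_J\Pi .$$

The first two terms have mean norms at most $d(I)$ and $d(J)$.

For the third, $P_J\Pi$ is a probability measure depending only on $(O_{\le b},O_{>e})$. The operators $P_I$ and $P_{I\cup J}$ average it over $O_{(a,b]}$, using the conditional laws given $(O_{\le a},O_{>c})$ and $(O_{\le a},O_{>e})$, respectively. By Lemma A.1(i), each of these laws is within $2\beta(O_{\le b},O_{>c})$ in mean of $\mathcal L(O_{(a,b]}\mid O_{\le a})$. ∎

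### A.2 A finite-sample bound

**Proposition A.4.** *Suppose that Assumption 2.1 holds, and put $\delta=10^{-4}$. Let $\ell,u,q,R,\Lambda$ be positive integers such that $x:=\delta/q\ge\max\{\beta(\ell),e^{-\Lambda}\}$. Define*

$$L=\ell+qu,\qquad D=2\Lambda+2R\kappa,\qquad N=\lceil4\Lambda x^{-2}\rceil,\qquad k=\lceil4D^2x^{-4}\omega^{-(\ell+u)}\rceil,$$

$$M=N(kL+2R),\qquad\tau_*=\max\{16\beta(L),\;N\beta(R)/x,\;e^{-\Lambda}\}.$$

*Then $\gamma(n)\le2\tau_*$ for all $n\ge\Lambda M$.*

*Proof.* The assumptions are invariant under shifts and reversal of time. We may therefore take $(\Psi,U)$ to be $\mathcal F_{\le0}$-measurable and study its dependence on the remote future. Put

$$\mathcal G_b=\sigma(U,O_{1:b}),\qquad\mathcal H_b=\mathcal G_b\vee\mathcal F_{>b},$$

$$m_b=\mathbb E[\Psi\mid\mathcal G_b],\qquad\tau_b=\|\mathbb E[\Psi\mid\mathcal H_b]-m_b\|_1 .$$

The fields $\mathcal G_b$ increase, the fields $\mathcal H_b$ decrease, and every $\mathcal H_b$ contains every $\mathcal G_a$.

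For $a\le b\le c$, the conditional expectations of $\mathbb E[\Psi\mid\mathcal H_b]-m_a$ given $\mathcal H_c$ and given $\mathcal G_c$ differ by $\mathbb E[\Psi\mid\mathcal H_c]-m_c$. Thus

$$\tau_c\le2\|\mathbb E[\Psi\mid\mathcal H_b]-m_a\|_1 .\tag{A.2}$$

In particular, $\tau_c\le2\tau_b$ and $\gamma(c)\le2\gamma(b)$. It suffices to prove that

$$\tau_b\ge\tau_*\quad\Longrightarrow\quad\tau_{b+M}\le\tau_b/e.\tag{A.3}$$

Indeed, since $\tau_0\le1$, this gives $\tau_{iM}\le\tau_*$ for some $i\le\Lambda$, and hence $\tau_n\le2\tau_*$.

Fix $b$ with $\tau:=\tau_b\ge\tau_*$, and let $F=\mathbb E[\Psi\mid\mathcal H_b]-m_b$. Then $|F|\le1$ and $\mathbb EF^+=\mathbb EF^-=\tau/2$. Given $V_{>b}$, the recordings $O_{>b}$ are independent of $\mathcal F_{\le b}$, so $F$ is a function of $(U,O_{1:b},V_{>b})$. We also note that $\Lambda\ge9$ and

$$13\beta(R)\le N\beta(R)\le x\tau.\tag{A.4}$$

Divide $(b,b+M]$ into $N$ blocks $(b_{j-1},b_j]$ of equal length. Each consists of a core $\mathcal C_j$ of length $kL$, with a margin of length $R$ on either side.

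***Step 1: choosing a block.*** The variables $h_j=(2/\tau)\mathbb E[F^+\mid\mathcal G_{b_j}]$ form a martingale of probability densities bounded by $2/\tau$. Therefore

$$\sum_{j=1}^N\mathbb E[h_j\log(h_j/h_{j-1})]\le\log(2/\tau)\le2\Lambda .$$

By Pinsker's inequality, the average of $\|h_j-h_{j-1}\|_1$ is at most $(4\Lambda/N)^{1/2}\le x$. The same holds for $F^-$. Since $\mathbb E[F\mid\mathcal G_{b_j}]=m_{b_j}-m_b$, the average of $\|m_{b_j}-m_{b_{j-1}}\|_1$ is at most $x\tau$.

Let $\Delta_j$ be the distance between the laws of $O_{\mathcal C_j}$ under $(|F|/\tau)\mathbb P$ and under $\mathbb P$. Choose an event $E_j\in\sigma(O_{\mathcal C_j})$ on which the first law exceeds the second by $\Delta_j$, and put $T=N^{-1}\sum_j\{\mathbf 1_{E_j}-\mathbb P(E_j)\}$. The joint law of the cores is within $N\beta(R)$ of the product of its marginals. Hoeffding's inequality and (A.4) give

$$\frac1N\sum_j\Delta_j=\frac{\mathbb E[|F|T]}{\tau}\le x+\frac{e^{-2Nx^2}+N\beta(R)}{\tau}\le3x .$$

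We can thus fix $j$ such that

$$\|m_{b_j}-m_{b_{j-1}}\|_1\le4x\tau,\qquad\Delta_j\le4x.\tag{A.5}$$

Write $(a,c]$ for this block and $\mathcal C$ for its core. Put $F'=\mathbb E[\Psi\mid\mathcal H_b]-m_a$. By (A.2),

$$\tau_{b+M}\le2\|\mathbb E[\Psi\mid\mathcal H_c]-m_a\|_1=2\|\mathbb E[F'\mid\mathcal H_c]\|_1 .\tag{A.6}$$

***Step 2: tilting the measure.*** Let $W_0=(U,O_{1:a},V_{>c},O_{>c})$. The two halves of $W_0$ and $V_{\mathcal C}$ are jointly within $2\beta(R)$ of being independent, and the two halves alone are within $\beta(R)$. So $P_1=\mathcal L(W_0,V_{\mathcal C})$ is within $3\beta(R)$ of $P_2=\mathcal L(W_0)\otimes\mathcal L(V_{\mathcal C})$.

Let $G\in\sigma(W_0,V_{\mathcal C})$ be the positive set in a Hahn decomposition of $2P_2-P_1$. Then $P_1\le2P_2$ on $G$, while $P_2(G^c)\le P_1(G^c)/2$. It follows that $\mathbb P(G^c)\le6\beta(R)$. Define

$$w=|F|+|m_a-m_b|,\qquad z=\mathbb E[w\mathbf 1_G],\qquad\tilde{\mathbb P}=(w\mathbf 1_G/z)\,\mathbb P .$$

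We have $|F'|\le w\le2$, and $\tau/2\le z\le2\tau$ by (A.4). Under $\tilde{\mathbb P}$, draw a sign $\Sigma$ whose conditional mean, given all other variables, is $F'/w$. For every bounded function $h$ of the original variables,

$$\mathbb E[F'\mathbf 1_Gh]=z\,\tilde{\mathbb E}[\Sigma h].\tag{A.7}$$

Let $W$ consist of $W_0$, $\Sigma$ and the recordings in the two margins. We need three properties of $\tilde{\mathbb P}$.

First, none of $w$, $G$ and $F'$ depends on $O_{(a,c]}$. Given $(V,W_0,\Sigma)$, those recordings are therefore still independent with laws $Q_t(V_t,\cdot)$.

Second, the law of $(W_0,V_{\mathcal C})$ under $\tilde{\mathbb P}$ is at most $4/z$ times the product measure $P_2$. Hence $\tilde{\mathsf I}(W_0;V_{\mathcal C})\le\log(8/\tau)$. The sign adds at most $\log2$. By the first property and Assumption 2.1(ii), the margins add at most $2R\kappa$. Thus

$$\tilde{\mathsf I}(W;V_{\mathcal C})\le\log(16/\tau)+2R\kappa\le D.\tag{A.8}$$

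Third, the core still mixes. Since $|m_a-m_b|\in[0,1]$ is $\mathcal F_{\le a}$-measurable, every $E\in\sigma(O_{\mathcal C})$ satisfies

$$z\,|\tilde{\mathbb P}(E)-\mathbb P(E)|=\big|\mathbb E[w\mathbf 1_G\{\mathbf 1_E-\mathbb P(E)\}]\big|\le\tau\Delta_j+\beta(R)+2\mathbb P(G^c)\le5x\tau .$$

The two laws of $O_{\mathcal C}$ are therefore within $10x$. By Lemma A.1(ii), the $\beta$ coefficient of $O_{\mathcal C}$ under $\tilde{\mathbb P}$ across any gap of length $\ell$ is at most

$$\beta(\ell)+30x\le31x.\tag{A.9}$$

***Step 3: finding a long interval that can be deleted.*** In this step, $d$ is computed under $\tilde{\mathbb P}$. Divide the core into $k$ intervals $I_1,\dots,I_k$ of length $L$. Write each $I_i$ as a union of $q$ intervals $J_{i,1},\dots,J_{i,q}$ of length $\ell+u$, consecutive ones overlapping in $\ell$ times.

For each fixed $r$, apply Lemma A.2 to $J_{1,r},\dots,J_{k,r}$ with $\eta=x^2/(4D)$. This is allowed by (A.8) and the choice of $k$. Since

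$$\mathsf h(\eta)/\eta\le\log(e/\eta)=\log(4e)+2\log(1/x)+\log D\le3D,$$

the resulting bound is at most $4\eta D=x^2$. By (A.1) and Cauchy–Schwarz, $k^{-1}\sum_id(J_{i,r})\le x$.

Summing over $r$, some $i$ has $\sum_rd(J_{i,r})\le qx=\delta$. Put $I=I_i$. Repeated use of Lemma A.3 with (A.9) gives

$$d(I)\le\delta+124qx=125\delta.\tag{A.10}$$

***Step 4: mixing across the deleted interval.*** Let $h$ be the sign of $\mathbb E[F'\mid\mathcal H_c]$, which is a function of $(W_0,O_{(a,c]})$. Let $\bar h$ be its average over $O_I$ with respect to a fixed version of $\tilde{\mathcal L}(O_I\mid O_{\mathcal C\setminus I})$. Then $|\bar h|\le1$ and $|\tilde{\mathbb E}[\Sigma(h-\bar h)]|\le2d(I)$. Using $|F'|\le1$, (A.7) and (A.10),

$$\mathbb E[F'(h-\bar h)]\le2z\,d(I)+2\mathbb P(G^c)\le500\delta\tau+x\tau .$$

Write $I=(s,s+L]$. The function $\bar h$ is measurable with respect to $\mathcal G_s\vee\mathcal F_{>s+L}\subset\mathcal H_b$. By Lemma A.1(i), the martingale property of $(m_t)$ and (A.5),

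$$\mathbb E[F'\bar h]=\mathbb E[(\Psi-m_a)\bar h]\le2\beta(L)+\|m_s-m_a\|_1\le2\beta(L)+4x\tau .$$

Adding the last two bounds and using (A.6) yields

$$\tau_{b+M}\le4\beta(L)+1010\,\delta\tau\le0.351\,\tau<\tau/e .$$

This proves (A.3). ∎

### A.3 Choice of the parameters

Since $\gamma\le1$, it is enough to consider large $n$.

For part (i), let $q$ be large and take $u=1$, $R=\Lambda=q$ and $\ell=\lceil\lambda^{-1}\log(C_0/x)\rceil$. Then

$$\omega^{-(\ell+1)}=O(q^\theta),\qquad N=O(q^3),\qquad k=O(q^{\theta+6}),\qquad q\le L=O(q).$$

Hence $\Lambda M=O(q^{\theta+11})$ and $\tau_*=O(q^4e^{-\lambda q}+e^{-q})$. Choose $q=\lfloor cn^{1/(\theta+11)}\rfloor$ with $c$ sufficiently small.

For part (ii), let $\ell$ be large and take $u=\Lambda=\ell$, $q=\lfloor\delta\ell^a/C_0\rfloor$ and $R=\lceil\ell^{a+4+1/a}\rceil$. Then $L\asymp\ell^{a+1}$ and $N/x=O(\ell^{3a+1})$, so $\tau_*=O(\ell^{-a(a+1)})$. Also $\Lambda M\le\ell^{O(1)}\omega^{-2\ell}\le\omega^{-3\ell}$. Choose $\ell=\lfloor\log n/\{3\log(1/\omega)\}\rfloor$. ∎

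## Appendix B: Examples for the Lower Bounds

Each example is a concatenation of independent finite pieces. At most one piece meets both sides of a given gap, so it suffices to bound the mixing coefficients of each piece. A piece occupies times $0,\dots,n+1$, after a shift, and has $S_0=S_{n+1}=0$.

### B.1 Proof of Theorem 3.2

Let $b(g)$ be $e^{-\lambda g}$ or $(1+g)^{-a}$. Call a random vector in $\{-1,0,1\}^L$ a *segment* if its mixing coefficients are at most $b(g)/2$. Let $\chi\in[-1,1]$ be a mean-zero function of the segment, and put

$$\mu=\big\|\mathbb E[\chi\mid\text{recordings of the segment}]\big\|_1 .$$

**Lemma B.1.** *For every $N$, there is a piece with $n=NL$ and mixing coefficients at most $b(g)$, such that*

$$\mathbb E[X_{n+1}\mid O]=0,\qquad\|\mathbb E[X_{n+1}\mid X_0,O]\|_1=b(2L)\mu^N/6 .$$

*Proof.* Under a reference law, let $S_{1:n}$ consist of $N$ independent segments, and let the $X_t$ be independent fair signs. With $\vartheta=b(2L)/6$, give the piece the density

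$$1+\vartheta X_0X_{n+1}\prod_{i=1}^N\chi_i$$

with respect to this law.

An interior gap of length $g\ge2L$ contains a whole segment. Integrating that segment out restores the reference law, so the two sides are independent. For $g<2L$, Lemma A.1(ii) bounds the coefficient by $b(g)/2+3\vartheta\le b(g)$.

Finally, $(X_0,S)$ has its reference law and $\mathbb E[X_{n+1}\mid X_0,S]=\vartheta X_0\prod_i\chi_i$. Both identities follow by independence of the segments. ∎

Taking $\Psi=(1+X_{n+1})/2$ shows that a series containing this piece has

$$\gamma(NL)\ge b(2L)\mu^N/12.\tag{B.1}$$

We use three kinds of segment.

***Geometric rate, $p_*=2$.*** Let the segment be a fair sign $\chi$ followed by $L-1$ zeros. Then $\mu=\|Q(1,\cdot)-Q(-1,\cdot)\|>0$. With $N=L$, the right side of (B.1) is at least $e^{-CL}$, and $n=L^2$.

***Geometric rate, $p_*>2$.*** Let the segment consist of $q$ independent cells of length $\ell$, so that $L=q\ell$. With $\pi=b(\ell)/12$, a cell is identically $1$ or identically $-1$ with probability $\pi/2$ each, and identically zero otherwise. A cell is within $\pi$ of a constant, so the mixing coefficients are at most $3\pi\mathbf 1\{g<\ell\}\le b(g)/4$. Let $\chi$ be the product of the signs of the nonzero cells, or zero if there are none.

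Estimate each cell by maximum likelihood. The probability that a given wrong value has likelihood at least that of the true value is at most $\rho^\ell$, by Markov's inequality applied to the square root of the likelihood ratio. The whole segment is therefore recovered except with probability at most $2q\rho^\ell$. If $\hat\chi$ is the value of $\chi$ at the estimated segment, then

$$\mu\ge\mathbb E[\chi\hat\chi]\ge\mathbb P(\chi\ne0)-4q\rho^\ell.\tag{B.2}$$

Take $q=\lceil\ell^2/\pi\rceil$ and $N=\lceil\rho^{-\ell}\rceil$. Then $\mathbb P(\chi=0)\le e^{-\ell^2}$, and $q\rho^\ell\to0$ because $\log(1/\rho)>\lambda$. For large $\ell$, we obtain $\mu\ge1-5q\rho^\ell$ and $\mu^N\ge e^{-20q}$. The right side of (B.1) is again at least $e^{-CL}$, and now $n=L^{p_*+o(1)}$.

***Polynomial rate.*** Use the same cells with $q=\lceil(\log\ell)^2/\pi\rceil$. If all cells are zero, replace the last by a repeated fair sign. This changes the law by at most $e^{-\pi q}$, which is at most $b(L)/12$ for large $\ell$. The mixing coefficients vanish for $g\ge L$ and are otherwise at most $b(g)/2$, by Lemma A.1(ii).

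Now $\chi\ne0$, so (B.2) gives $\mu^N\ge1/2$ for $N=\lfloor\rho^{-\ell}/(8q)\rfloor$. Thus $n\asymp\ell\rho^{-\ell}$, and the right side of (B.1) is of order

$$L^{-a}\asymp\ell^{-a(a+1)}(\log\ell)^{-2a}.$$

***Conclusion.*** In each case, concatenate the pieces for all sufficiently large values of $L$ or $\ell$. Consecutive lengths have bounded ratios, and $\gamma(n')\ge\gamma(n)/2$ for $n'\le n$ by (A.2). This gives the stated bounds for all large $n$.

For the claim about (1.2), let $\max(p,0)<p'<p_*$ and take the first piece with $n\ge(\log K)^{p'}$. For large $K$, it ends before time $K$ and has $n\ge l_K+r_K$ and $L=o(\log K)$. Let $s$ and $t$ be its first and last times. By Lemma B.1, $\xi_t=X_t$, and the $t$th term of (1.2) is at least $e^{-2CL}=K^{-o(1)}$. ∎

### B.2 Proof of Proposition 3.3

For the upper bound, condition on the pattern of missing values among the $n$ recordings. This pattern is observed and is independent of the signal and of all other recordings.

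Suppose that it contains a run of $\ell$ missing values. By Lemma A.1(i), both conditional expectations in the definition of $\gamma(n)$ are then within $2\beta(\ell)$ in mean of the expectation given $U$ and the recordings after the run. Hence

$$\gamma(n)\le4\beta(\ell)+(1-\omega^\ell)^{\lfloor n/\ell\rfloor}.$$

Taking the largest $\ell$ with $\omega^\ell\ge(\log n)^3/n$ proves the bound.

For the lower bound, let $n$ be a large power of two. Let $\ell$ be the least integer with $n\omega^\ell\le1/2$, and put $\vartheta=e^{-\lambda\ell}/3$. Call $T\subset\{1,\dots,n\}$ *dense* if it meets every subinterval of length $\ell$.

Introduce a sign $s_{T,t}$ for each dense $T$ and each $t\in T$, and let the real number $S_t$ encode $(s_{T,t})_{T\ni t}$. With probability $1-\vartheta$, let these signs and the $X_t$ be independent and fair. With probability $\vartheta$, let them be uniform subject to

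$$\prod_{t\in T}s_{T,t}=X_0X_{n+1}\quad\text{for every dense }T.$$

An interior gap of length $g\ge\ell$ removes a sign belonging to each constraint, which leaves the remaining signs independent. For $g<\ell$, Lemma A.1(ii) bounds the mixing coefficient by $3\vartheta\le e^{-\lambda g}$.

The set $T$ of non-missing times is dense with probability at least $1-n\omega^\ell\ge1/2$. In that case $\prod_{t\in T}s_{T,t}$ is observed, and its correlation with $X_0X_{n+1}$ is $\vartheta$. Thus $\|\mathbb E[X_{n+1}\mid X_0,O]\|_1\ge\vartheta/2$. Changing the signs of both $X_0$ and $X_{n+1}$ preserves the law, so $\mathbb E[X_{n+1}\mid O]=0$.

It follows that $\gamma(n)\ge\vartheta/4\ge cn^{-1/\theta}$. Concatenating the pieces and using (A.2) extends this to all $n$. ∎

## Appendix C: Proof of Corollary 3.4

Write $r=r_K$, and let $\beta$ now denote the mixing coefficients of the joint process. Let $\mathcal M=\sigma(O_{(t-r+1):t})$. Let $\mathcal N$ be generated by $\mathcal M$, by $\mathcal F_{\le t-r}$ and by the joint process after time $t+r$.

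For a $[0,1]$-valued function $\Psi$ of $(V_s,O_s)_{t-p<s\le t}$, Lemma A.1(i) and the definition of $\gamma$ give

$$\|\mathbb E[\Psi\mid\mathcal N]-\mathbb E[\Psi\mid\mathcal M]\|_1\le2\beta(r)+\gamma(r-p)\le K^{-8}.$$

The last step uses Theorem 3.1(i) with $C$ sufficiently large.

Apply this to a coordinate of $\phi(\bar X_t)$, clipped to $[-K^2,K^2]$ and rescaled. The clipped part contributes at most $4K^4K^{-8}$ to the mean squared difference. The remainder contributes $O(K^{-4})$, by the fourth moment bound. Therefore, uniformly in $t$,

$$\mathbb E\big\|\mathbb E[\phi(\bar X_t)\mid\mathcal N]-\mathbb E[\phi(\bar X_t)\mid\mathcal M]\big\|_2^2=O(K^{-4}).$$

By orthogonality, the same bound holds for any two nested $\sigma$-fields between $\mathcal M$ and $\mathcal N$. The history $H_t^{Y,Z}$ lies between them, which proves (3.1). For large $K$, so does each conditioning field in (1.2). Bounding the maximum by a sum shows that the left side of (1.2) is $O(K^{-2})$.

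Under the null, $\varepsilon_t=Y_{t+1}-\mathbb E[Y_{t+1}\mid H_t^{X,Y,Z}]$. Apply Lemma A.1(i) across the gap of length $r-1$ after time $t+1$, and clip $Y_{t+1}$ in the same way. Each term of (1.1) is then $O(K^{-4})$. ∎
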